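# A Short Proof of Near Optimal Robustness Against Data Poisoning in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu & Fang (2026) give a federated learning mechanism for $m$ workers with $n$ samples each, an $\alpha$ fraction of whom hold poisoned data. Their main theorem bounds its attack loss and effective poison rate by $\tilde O(\sqrt{1/n}+\sqrt{d/(mn)})$, where $d$ is the VC-dimension. We give a short proof for the same mechanism. One pigeonhole step replaces the induction over filtering rounds, and one moment bound supplies both statistical estimates. The only result quoted from learning theory is Sauer's lemma. The proof covers every removal threshold $\eta\ge1$, and its constant stays bounded up to and including $\alpha=1/3$, where the original constant diverges.

## 1 Introduction

In a data poisoning attack, all workers follow the protocol, but an adversary writes some of their datasets. The mechanism of Yu & Fang (2026) repeatedly finds a test on which the workers disagree most. It adds to each worker's score according to that worker's deviation and removes workers with high scores. It then trains on the remaining data.

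The mechanism never checks whether the disagreement has become small, so the main difficulty is to show that it does. The original proof maintains two invariants on the numbers of surviving normal and poisoned workers. To close the induction, it takes a removal threshold that tends to infinity as $\alpha\to1/3$. We simplify the analysis in the following ways.

**(a) We replace the induction by a pigeonhole step.** Consider the first $\lceil\alpha m/4\rceil$ normal workers to be removed. Their scores reach $\eta$, while no score ever reaches $2\eta$. In some round, therefore, their average increment is at least half that of the poisoned workers. Cauchy–Schwarz shows that the variance is small in that round.

**(b) We use one probabilistic lemma.** Applied to the normal datasets separately, it bounds their variance. Applied to their union, it bounds the sampling error.

**(c) We obtain a stronger statement.** The factor of order $\sqrt\alpha\,(1-3\alpha)^{-3/2}$ becomes $\sqrt\alpha$. The result also covers $\eta=1$, the value used in the original experiments.

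The complete proof is in Appendices B.1–B.3. It uses no lemma of the original paper.

## 2 Problem Formulation and Goals

**Workers and adversary.** Worker $i\in[m]$ holds a dataset $\mathcal W_i$ of $n$ points in $\mathcal X\times\{-1,1\}$. The set $S_p$ of poisoned workers has size $b=\alpha m$. The workers in $S_n=[m]\setminus S_p$ are normal, and their points are drawn independently from a distribution $D$. The poisoned datasets are arbitrary and may depend on the normal ones.

**Learning model.** The class $\mathcal H$ of maps $\mathcal X\to\{-1,1\}$ has VC-dimension $d\ge1$. We make the usual measurability assumptions. Let
$$f_{h,y'}(x,y)=\mathbf 1[h(x)=1,\ y=y'].$$
A *test* is a function $f=af_{h,1}+(1-a)f_{h,-1}$ with $h\in\mathcal H$ and $a\in[0,1]$. Writing $Pf$ for the expectation of $f$ under $P$, the $\mathcal H$-divergence is
$$d_{\mathcal H}(P,P')=\sup_f|Pf-P'f|.$$

**Means and variances.** Let $F_i(f)$ be the average of $f$ over $\mathcal W_i$. For nonempty $A\subseteq[m]$, let $D_A$ be the empirical distribution of the pooled data of $A$, and put
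$$\mu_A(f)=D_Af=\frac1{|A|}\sum_{i\in A}F_i(f),\qquad Q(A)=\max_f\sum_{i\in A}\big(F_i(f)-\mu_A(f)\big)^2 .$$
Thus $Q(A)/|A|$ is the dataset variance of Yu and Fang.

### 2.1 Attack Loss

Let $\epsilon_P(h)=P[h(x)\ne y]$. The attack loss of an output $h$ is $\epsilon_D(h)-\inf_{h'\in\mathcal H}\epsilon_D(h')$.

### 2.2 Effective Poison Rate (EPR)

A mechanism is *$c$-EPR* on given datasets if some dataset $\mathcal D$ has two properties. Its empirical distribution is within $c$ of $D_{S_n}$ in $d_{\mathcal H}$, and giving $\mathcal D$ to every worker leaves the law of the output unchanged.

## 3 Algorithm

We restate Algorithms 1 and 2 of Yu & Fang (2026) in this notation. As in their analysis, the optimization steps are exact.

**Weight update phase.** Start with $S=[m]$ and all scores $s_i=0$. Each round has four steps.

1. Choose a test $f$ attaining $Q(S)$.
2. For $i\in S$, set $\tau_i=(F_i(f)-\mu_S(f))^2$ and add $\tau_i/\tau_{\max}$ to $s_i$, where $\tau_{\max}=\max_{j\in S}\tau_j$.
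3. Remove from $S$ every worker with $s_i\ge\eta$.
4. If $|S|<m-2b$, stop and return the uniform weight on the set $R$ with which this round began.

If $\tau_{\max}=0$, we read each ratio as $1$. In that case all workers in $S$ agree on every test, so further removals do not change the means. Some score increases by $1$ in every round, so the phase terminates.

**Training phase.** Output a minimizer of $\epsilon_{D_R}$ over $\mathcal H$. Ties are broken by a rule, possibly randomized, that depends only on this objective.

## 4 Analysis

For $\delta\in(0,1)$, put
$$L=d\ln\frac{2emn}{d}+\ln\frac6\delta,\qquad c=500\sqrt\alpha\left(\sqrt{\frac1n}+\sqrt{\frac L{mn}}\right).$$

**Theorem 4.1** (Main result in IID setting). *Let $\alpha\le1/3$, $\eta\ge1$ and $mn\ge d$. With probability at least $1-\delta$, for every choice of the poisoned datasets:*

- *the mechanism is $c$-EPR;*
- *its attack loss is at most $4c+12\sqrt{L/(mn)}$.*

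**Comparison with the original statement.** Theorem 5.1 of Yu & Fang (2026) assumes $n>1+d/m$, and its proof takes $\eta\ge1+\sqrt{3\alpha/(1-3\alpha)}$. These conditions imply $mn\ge d$ and $\eta\ge1$. It bounds both quantities by
$$C\left(\sqrt{\frac1n}+\sqrt{\frac{d\ln(mn/d)+\ln(1/\delta)}{mn}}\right),\qquad C=\left(\sqrt{\frac{\alpha}{1-3\alpha}}\,\frac{4-9\alpha}{1-3\alpha}+\sqrt{\frac{2\alpha}{1-3\alpha}}\right)C'.\tag{1}$$
Here $C\ge4\sqrt\alpha\,C'$, and $L\le7(d\ln(mn/d)+\ln(1/\delta))$ when $mn\ge2d$. So Theorem 4.1 gives (1) for all $0<\alpha<1/3$, with two points of interpretation.

- Our $C'$ is universal for the EPR. For the attack loss it depends on $\alpha$, unless the sampling term $12\sqrt{L/(mn)}$ is kept separate, as it is in their Lemma 5.
- When $mn<2d$, the logarithm in (1) is to be read as $\ln(emn/d)$, as in their Lemma 8.

Appendix C shows that neither point can be avoided: otherwise the attack loss bound is false for every mechanism. Appendix A treats the non-IID setting.

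## 5 Related Work

**Filtering:** Removing outliers along a direction of large variance goes back to Diakonikolas et al. (2016). Updates proportional to $\tau_i/\tau_{\max}$ appear in Steinhardt et al. (2018). Our inequality (2) is the standard fact that small variance implies what they call resilience, and a version of it is Lemma 7 of Yu and Fang. Diakonikolas et al. (2020) handle unknown variance by letting a filter run past a good round, an idea we also use.

**Simpler analyses of filters:** The closest in method are Hopkins et al. (2020) and Zhu et al. (2020), who study soft weights. Hopkins et al. find a good round by averaging over rounds, using a regret bound and KL projections, for $\alpha\le1/10$. To go further they analyze a variant that always removes more bad weight than good. Zhu et al. show that an inequality between average scores forces small variance. Lemma 2 shares both ideas. Our contribution is the comparison with the *first normal workers removed*. It handles hard removal with no invariant or regret bound.

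**Learning from untrusted batches:** Qiao & Valiant (2018) introduced this model for discrete distributions. Konstantinov et al. (2020) and Jain & Orlitsky (2020) treat classification with other algorithms. For sufficiently large $m$, the latter obtain the sharper excess risk $O(\alpha\sqrt{\ln(1/\alpha)/n})$. Our passage from divergence to excess risk is standard and parallels their Lemma 6.

**Concentration:** Lemma 1 combines the symmetrization of Vapnik & Chervonenkis (1971) with the usual Gaussian linearization of a square. Yu and Fang also use the exponential moment of a sum of squares.

## 6 Conclusion

The guarantees of the Yu–Fang mechanism follow from a moment bound and a comparison of two average scores. The comparison is deterministic. It therefore applies to any data model in which the variance of the normal workers can be bounded.

## A Analysis in Non-IID Setting

Fix distributions $P_1,\dots,P_J$ and a probability vector $\mathbf p$, and let $D=\sum_jp_jP_j$. Each normal worker independently draws $\mathbf q_i\sim\mathrm{Dir}(\gamma\mathbf p)$ and then $n$ independent points from $\sum_jq_{ij}P_j$. Put
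$$\rho^2=\frac{J}{4(\gamma+1)}+\sqrt{\frac{\ln(3/\delta)}m},\qquad c'=c+250\sqrt\alpha\,\rho .$$

**Theorem A.1** (Non-IID setting). *Let $\alpha\le1/3$, $\eta\ge1$ and $mn\ge d$. With probability at least $1-\delta$, the mechanism is $c'$-EPR and has attack loss at most $4c'+12\sqrt{L/(mn)}+4\rho$.*

For fixed $J$ and $\delta\le1/2$, this is the non-IID rate of Yu and Fang. Their statement displays no dependence on $J$, but Appendix C shows that some dependence is necessary.

## B Proofs

### B.1 Proof of Theorem 4.1

We state the two lemmas, deduce the theorem, and then prove the lemmas.

**Lemma 1** (Deviations of batch averages). *Let $Z_{ij}$, for $i\le k$ and $j\le\ell$, be independent data points, where $k\ell\le mn$ and $d\le mn$. Put $U_i(f)=\frac1\ell\sum_j\big(f(Z_{ij})-\mathbb Ef(Z_{ij})\big)$. With probability at least $1-\delta/3$,*
$$\sup_f\sum_{i=1}^kU_i(f)^2\le\frac{2k+4L}{\ell}.$$

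**Lemma 2** (A round with small variance). *Let $1\le b\le m/3$, $\eta\ge1$ and $V=Q(S_n)$. For arbitrary datasets, some round begins with a set $S$ such that $|S_n\setminus S|<b/4$ and $Q(S)\le19^2V$.*

We use two elementary facts about nonempty sets $A\subseteq A'$. First, $Q(A)\le Q(A')$, because the mean minimizes the sum of squared deviations. Second, the deviations from $\mu_{A'}$ sum to zero over $A'$. So for every test, Cauchy–Schwarz gives
$$|A|\,|\mu_A-\mu_{A'}|=\Big|\sum_{i\in A'\setminus A}(F_i-\mu_{A'})\Big|\le\Big(|A'\setminus A|\sum_{i\in A'\setminus A}(F_i-\mu_{A'})^2\Big)^{1/2}.\tag{2}$$

**Normal data.** Let $V=Q(S_n)$, so that $V\le\sup_f\sum_{i\in S_n}(F_i(f)-Df)^2$. Apply Lemma 1 to the normal data with $(k,\ell)=(|S_n|,n)$ and with $(k,\ell)=(1,|S_n|n)$. Since $|S_n|\ge2m/3$ and $L\ge1$, with probability at least $1-2\delta/3$,
$$\sqrt{\frac Vm}\le2\left(\sqrt{\frac1n}+\sqrt{\frac L{mn}}\right),\qquad d_{\mathcal H}(D,D_{S_n})\le3\sqrt{\frac L{mn}}.\tag{3}$$
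The rest of the argument is deterministic.

**EPR.** We claim that
$$d_{\mathcal H}(D_R,D_{S_n})\le250\sqrt{\alpha V/m}.\tag{4}$$
If $b=0$, then $R=S_n$. Otherwise take $S$ from Lemma 2 and consider
$$R\ \subseteq\ S\ \supseteq\ S\cap S_n\ \subseteq\ S_n .$$
All four sets have size at least $m-2b\ge m/3$, and all have $Q\le19^2V$. By (2), each inclusion changes the mean of any test by at most
$$\frac3m\sqrt{2b\cdot19^2V}\le81\sqrt{\alpha V/m}.$$
Adding the three changes proves (4). By (3), its right side is at most $c$.

Let $\mathcal D$ be the pooled data of $R$, with multiplicity. If every worker holds $\mathcal D$, the training objective is again $\epsilon_{D_R}$, whichever weights are returned. Hence the mechanism is $c$-EPR.

**Attack loss.** For every distribution $P$,
$$\epsilon_P(h)=P[y=1]+Pf_{h,-1}-Pf_{h,1}.$$
Up to a constant independent of $h$, the functions $\epsilon_D$ and $\epsilon_{D_R}$ therefore differ by at most $2d_{\mathcal H}(D,D_R)$. So a minimizer of $\epsilon_{D_R}$ has attack loss at most $4d_{\mathcal H}(D,D_R)$. By (3) and (4), this is at most $4c+12\sqrt{L/(mn)}$. $\square$

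### B.2 Proof of Lemma 1

Let $X=\sum_j\sigma_jc_j$, where the $\sigma_j$ are independent uniform signs and $\sum_jc_j^2\le1$. With $g$ an independent standard Gaussian, the inequality $\cosh u\le e^{u^2/2}$ gives
$$\mathbb Ee^{X^2/4}=\mathbb Ee^{gX/\sqrt2}\le\mathbb Ee^{g^2/4}=\sqrt2.\tag{5}$$

Since $\sum_iU_i(f)^2$ is convex in $f$, it suffices to consider the tests $f_{h,\pm1}$. Sauer's lemma (Sauer, 1972) states that $\mathcal H$ has at most $(et/d)^d$ restrictions to any $t\ge d$ points. Thus these tests have at most $\Gamma=2(2emn/d)^d$ restrictions to any set of at most $2mn$ points.

Take an independent copy $Z'$ of $Z$ and independent uniform signs $\sigma_{ij}$, and set
$$X_i(f)=\frac1{\sqrt\ell}\sum_j\sigma_{ij}\big(f(Z_{ij})-f(Z'_{ij})\big).$$
Then
$$\mathbb E\sup_f\exp\Big(\frac\ell4\sum_iU_i(f)^2\Big)\le\mathbb E\sup_f\prod_{i=1}^ke^{X_i(f)^2/4}\le\Gamma\,2^{k/2}.$$
The first inequality is Jensen's inequality in $Z'$, together with the fact that swapping $Z_{ij}$ and $Z'_{ij}$ preserves the joint law. For the second, condition on $Z,Z'$, bound the supremum by a sum over restrictions, and apply (5) to the $k$ independent factors.

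By Markov's inequality, with probability at least $1-\delta/3$,
$$\frac\ell4\sup_f\sum_iU_i(f)^2\le\ln\frac{3\Gamma}\delta+\frac k2\ln2\le L+\frac k2.\qquad\square$$

### B.3 Proof of Lemma 2

**Choosing the round.** By the time the phase stops, it has removed more than $2b$ workers, hence more than $b$ normal ones. Let $K$ consist of the first $k=\lceil b/4\rceil$ normal workers removed, with ties broken arbitrarily. Let $T$ be the round in which the last member of $K$ is removed.

After round $T$, every score in $K$ is at least $\eta$. Every score in $S_p$ is below $\eta+1\le2\eta$, since increments are at most $1$ and cease upon removal. So in some round $r\le T$, the average increment over $K$ is at least half the average increment over $S_p$. Here workers already removed have increment $0$.

Let $S$ be the set at the start of round $r$, and evaluate all $F_i$, means and $\tau_i$ at that round's test. Put $B=\sum_{i\in S\cap S_p}\tau_i$. Multiplying the increments by $\tau_{\max}$ gives
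$$\frac B{2b}\le\frac1k\sum_{i\in K\cap S}(F_i-\mu_S)^2.\tag{6}$$

**Bounding its variance.** At most $k-1<b/4$ normal workers were removed before round $r$. Since $|S_n|\ge2b$, the set $N=S\cap S_n$ has size at least $7b/4$. Let $x=|\mu_N-\mu_S|$. By (2), $|N|x\le\sqrt{bB}$, so
$$x\le\frac47\sqrt{\frac Bb},\qquad|N|x^2\le\frac47B.$$
Also $K\cap S\subseteq N$ and $\sum_{i\in N}(F_i-\mu_N)^2\le Q(N)\le V$. Taking square roots in (6) and using the triangle inequality in $\ell_2$, we get
$$\sqrt{\frac B{2b}}\le\sqrt{\frac Vk}+x\le2\sqrt{\frac Vb}+\frac47\sqrt{\frac Bb}.$$
Since $\frac1{\sqrt2}-\frac47>\frac2{15}$, it follows that $B\le225V$. The test of round $r$ attains $Q(S)$, so
$$Q(S)=B+\sum_{i\in N}(F_i-\mu_N)^2+|N|x^2\le\frac{11}7B+V\le19^2V.\qquad\square$$

### B.4 Proof of Theorem A.1

Let $t_i=\frac12\|\mathbf q_i-\mathbf p\|_1\in[0,1]$. Since $\operatorname{Var}(q_{ij})=p_j(1-p_j)/(\gamma+1)$, Cauchy–Schwarz gives $\mathbb Et_i^2\le J/(4(\gamma+1))$. By Hoeffding's inequality, the average of $t_i^2$ over $S_n$ is at most $\rho^2$ with probability at least $1-\delta/3$.

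Condition on all the $\mathbf q_i$. The normal points are then independent, so both applications of Lemma 1 remain valid. Tests take values in $[0,1]$, so the conditional mean of $F_i(f)$ is within $t_i$ of $Df$. By the triangle inequality, (3) holds with $\rho$ added to each right side, with total failure probability at most $\delta$. The deterministic part of Appendix B.1 now gives both claims. $\square$

## C Necessity of the Adjustments

Let $\mathcal X=[d]$ and let $\mathcal H$ contain all maps $\mathcal X\to\{-1,1\}$. Under $D$, let $x$ be uniform and $y=h^*(x)$, where $h^*$ is chosen uniformly from $\mathcal H$. Let the poisoned workers sample exactly as normal workers do.

Any mechanism errs with probability $1/2$ at each unseen point. If the expected unseen fraction is at least $1/64$, the expected attack loss is at least $1/128$. For some fixed $h^*$, the loss then exceeds $1/256$ with probability at least $1/256$. This rules out any bound below $1/256$ at $\delta=1/512$.

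**IID setting.** Take $m\ge4$, $n\ge3$ and $d=m(n-2)$. Then $n>1+d/m$ and $mn\le3d$, so the expected unseen fraction is at least $(1-1/d)^{3d}\ge1/64$. But $d\ln(mn/d)\le2m$, so (1) is $O(C/\sqrt n)$.

Taking $n=3$ and $\alpha=1/m\to0$ shows that $C'$ cannot be universal in the attack loss bound. Fixing $\alpha$ and $m$ and letting $n\to\infty$ shows that $\ln(mn/d)$ must be adjusted near $mn=d$.

**Non-IID setting.** Fix $\alpha$. Take $J=d=n$, $\gamma=m$ and $\mathbf p$ uniform, and let $P_j$ be the point mass at $(j,h^*(j))$. By the Pólya urn description of Dirichlet sampling, a worker's expected number of distinct points is at most
$$\sum_{t=0}^{n-1}\frac\gamma{\gamma+t}\le1+\gamma\ln n.$$
For fixed $m$, the expected unseen fraction thus tends to $1$ as $n\to\infty$. The original non-IID bound adds $C\big(\gamma^{-1/2}+(\ln(1/\delta)/(2m))^{1/4}\big)$ to an expression of the form (1). If $C$ did not depend on $J$, its limit would be $O(m^{-1/4})$, which is below $1/256$ for large $m$.
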